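# Overtraining in Data Attribution: When the Converged Checkpoint Loses to the Untrained One

Claude

*Autonomous unpublished manuscript*

## Abstract

The training checkpoint is an implicit hyperparameter of TRAK, and experiments show that a later checkpoint can have a lower Linear Datamodeling Score (LDS). We ask whether the converged model is even a better choice than the untrained one. We study overparameterized linear classifiers trained with cross-entropy on Gaussian inputs with arbitrary labels. We first prove that the checkpoint enters the LDS through a single cosine, between its training residuals and the held-out hinge losses of the retrained models. The ranking of checkpoints is therefore the same for every regularization and projection dimension. For isotropic inputs and subsets of at most half the data, we prove that the converged checkpoint is strictly worse than the untrained one. This holds throughout the overparameterized regime for random labels, and under strong overparameterization for every labeling rule. The fraction one half cannot be increased. Finally, we propose to attribute at the checkpoint where the log-log slope of the mean residual reaches minus the subset fraction. The rule needs no retraining and is optimal to leading order under strong overparameterization.

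## 1 Introduction

Data attribution methods predict how a model's output depends on its training examples. They are commonly evaluated by the LDS [2, 3], which compares these predictions with the outputs of models retrained on random subsets, usually halves of the data. Methods such as TRAK [2] are derived at the end of training, so the final checkpoint looks like the natural one to use.

Wang et al. [1] identified the **training epoch** as a hyperparameter in its own right. In their MNIST experiment, TRAK does best at epoch 5, although the default is epoch 50. They left this decline unexplained, and their theory concerns the regularization term.

We ask a more basic question. *Does training to convergence help TRAK at all, compared with not training?* We answer it for linear classifiers, where the gradient features are fixed and the effect of fitting the data can be isolated. The answer depends on the fraction $q$ of the data used in each retraining, and it changes at the customary value $q=1/2$.

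Our contributions are the following.

- We prove that the LDS is asymptotically the product of a checkpoint factor and a factor containing the regularization and the projection (Theorem 3.2).
- We prove that the LDS rises and later falls during training, and we find the sharp subset fraction at which it ends below its starting value (Theorems 4.1 and 4.2).
- We give a checkpoint selection rule that uses only the training curve, and we prove a guarantee for it (Theorem 4.5).

## 2 Background

### 2.1 The Attributor and Its Hyperparameters

**Notation.** The training examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ are indexed by $S=[n]$. Let $z_i=y_ix_i$, let $Z$ have rows $z_i^\top$, and let $K=ZZ^\top$. The model output is the log-odds of the correct label, $f(z,\theta)=z^\top\theta$. Training is gradient flow on the cross-entropy loss:
$$\dot\theta(t)=Z^\top r(t),\qquad \theta(0)=0,\qquad r_i(t)=\rho(z_i^\top\theta(t)),\qquad \rho(u)=\frac1{1+e^u}.$$
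The *residual* $r_i(t)$ is one minus the probability of the correct label.

For $A\subseteq S$, let $\theta_A$ minimize $\|\theta\|$ subject to $z_i^\top\theta\ge1$ for all $i\in A$. When $K$ is invertible, we can write $\theta_A=\sum_{i\in A}\mu_i^Az_i$ uniquely. Training on $A$ then gives $\theta(t)/\log t\to\theta_A$ and $t\,r(t)\to\mu^A$ (Lemma A.1).

**The attributor.** We use TRAK as it is implemented, without the diagonal curvature weights [2]. With projection matrix $P$ and regularization $\lambda$, its score at checkpoint $t$ is
$$\tau_t(z',z_i)=r_i(t)\,z'^\top Mz_i,\qquad M=P(P^\top Z^\top ZP+\lambda I)^{-1}P^\top .$$
Only the direction of $r(t)$ matters. The *untrained* checkpoint has $r(0)=\frac12\mathbf 1$. The *converged* checkpoint is represented by $r(\infty):=\mu^S$.

### 2.2 The Evaluation Metric

**Definition 2.1 (Population Pearson LDS [1]).** Let $A$ be a uniformly random subset of $S$ of size $a$. For a fixed dataset and test example $z'$, set
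$$c_p(t)=\mathrm{Corr}_A\Big(z'^\top\theta_A,\ \sum_{i\in A}\tau_t(z',z_i)\Big).$$

Correlation ignores the factor $\log t$ in the parameter norm, so this is the score against fully retrained models. The retrained models do not depend on the checkpoint being evaluated.

### 2.3 Related Work on Checkpoints and Subsampling

TracIn [4] and TRAK ensembles [2] combine several checkpoints, and Wang et al. [1] compare single checkpoints empirically. Recent theory analyzes TRAK's approximation of leave-one-out effects [5], random projections [6, 7], and the distribution of influences in high dimension [8]. These analyses take the trained model as given. We know of no earlier theorem comparing the LDS of different checkpoints.

Two earlier ideas anticipate the mechanism. Learning speed is an empirical proxy for held-out difficulty [10]. Also, in least squares, both early stopping [11] and subsampling [12] act like ridge penalties. Our proofs follow the cavity method for the perceptron [13, 14]. Overlap equations for subsampled estimators, similar to (D.3) below, appear in [15, 16]. We derive the versions we need.

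## 3 What the Score Measures in a Checkpoint

### 3.1 Setup

**Assumption 3.1.**

1. The training and test examples are i.i.d., with $x\sim N(0,\Sigma/d)$, $\operatorname{tr}\Sigma=d$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. The conditional law of $y$ given $x$ is arbitrary and may depend on $d$.
2. As $n\to\infty$, $n/d\to\delta\in(0,1)$ and $a/n\to q\in(0,1)$.
3. Either $P=I$, or $P$ is an independent $d\times k$ matrix with i.i.d. $N(0,1/d)$ entries and $k/d\to\psi\in(0,\infty)$.
4. The value $\lambda>0$ is fixed. For Gaussian $P$ with $\psi<\delta$, we also allow $\lambda=0$.

We write "whp" for "with probability tending to one". Define the *held-out hinge loss* of example $i$ and the *efficiency* of checkpoint $t$ by
$$\beta_i=\mathbb E_A\big[(1-z_i^\top\theta_{A\setminus i})_+\,\big|\,i\in A\big],\qquad \mathrm{eff}(t)=\frac{r(t)^\top\beta}{\|r(t)\|\,\|\beta\|}.$$

### 3.2 Results

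**Theorem 3.2 (Factorization).** *Under Assumption 3.1, there is a random variable $\Gamma>0$ with $1/\Gamma=O_P(1)$, not depending on $t$, such that*
$$c_p(t)=\Gamma\,\big(\mathrm{eff}(t)+o_P(1)\big).$$
*This holds for every fixed $t\in[0,\infty]$, and for every bounded $t$ chosen from the training set.*

The proof is in Appendix B. The theorem has two consequences.

- **A good checkpoint predicts memorization.** By Lemma A.2, $\beta_i$ is exactly the average gain in the margin of $z_i$ from training on $z_i$. It is a margin version of the memorization score of [9]. The LDS rewards residuals proportional to these scores.
- **Other hyperparameters cannot repair a bad checkpoint.** The efficiency does not involve $P$, $\lambda$ or $z'$. Regularization and projection interact with each other [1], but here they do not affect the ranking of checkpoints.

Outside the Gaussian model, convergence can destroy the score entirely.

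**Proposition 3.3.** *For every even $n\ge4$, there are a dataset and a test example with $c_p(0)=1-O(1/n)$ and $c_p(\infty)=O(n^{-1/2})$. Here $P=I$, and the bounds are uniform over $\lambda\ge0$ and $0<a<n$.*

The construction uses one pair of near-duplicates with opposite labels. It is an instance of the known tendency of outliers to dominate influence scores [21]. The next section shows that the score declines even without outliers.

## 4 A Case Study on the Training Epoch

### 4.1 Problem: Selection of the Checkpoint

By Theorem 3.2, we should minimize the angle between $r(t)$ and $\beta$. The vector $\beta$ is defined through retraining, so we want a criterion that does not evaluate it.

Our reference is the flow on a single unit-norm example, $\dot u=\rho(u)$ with $u(0)=0$. Its residual has negative log-log slope
$$H(t)=-\frac{d\log\rho(u(t))}{d\log t}=t\,\rho(u(t))\big(1-\rho(u(t))\big).$$
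Since $t=u+e^u-1$, we have $H(0)=0$ and $H(\infty):=\lim_{t\to\infty}H(t)=1$.

### 4.2 Analysis: The Rise and Fall of the Score

**Theorem 4.1 (The checkpoint curve).** *Let Assumption 3.1 hold, fix $t_{\max}<\infty$, and put $\omega^2=\delta\operatorname{tr}(\Sigma^2)/d$. There is $C=C(\kappa,q,t_{\max})$ such that whp*
$$\Big|\arccos\mathrm{eff}(t)-\omega\,|H(t)-q|\Big|\le C\delta\qquad\text{for all }t\in[0,t_{\max}]\cup\{\infty\}.$$

Since $\omega\ge\sqrt\delta$, the error is of lower order when $\delta$ is small. To leading order, the untrained checkpoint loses $q^2\omega^2/2$ in efficiency, and the converged one loses $(1-q)^2\omega^2/2$. A checkpoint with $H(t)=q$ loses only $O(\delta^2)$.

**Intuition behind Theorem 4.1.** Let $e=(K-I)\mathbf 1$. The entry $e_i$ measures how much the other examples help to fit example $i$. The proof shows that, to first order,
$$r(t)\propto\mathbf 1-H(t)\,e,\qquad \beta\propto\mathbf 1-q\,e.$$
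The untrained model accounts for none of this help, and the converged model accounts for all of it. A retrained model sees only a fraction $q$ of the helpers. Training therefore passes the correct weights and then moves away from them.

At $q=1/2$ the two endpoints tie to leading order. The next theorem breaks the tie, and its first case does not require $\delta$ to be small.

**Theorem 4.2 (Converged versus untrained).** *Let Assumption 3.1 hold with $\Sigma=I$ and $q\le1/2$. Suppose that either*

*(a) the labels are independent of the inputs, and $\delta\in(0,1)$ is arbitrary; or*

*(b) the labels are arbitrary, and $\delta\le\delta_0(q)$ for a certain constant $\delta_0(q)>0$.*

*Then there are $t_1,\varepsilon>0$, depending only on $\delta$ and $q$, such that whp*
$$c_p(\infty)\le(1-\varepsilon)\,c_p(0)\qquad\text{and}\qquad 0<c_p(0)\le(1-\varepsilon)\,c_p(t_1).$$
*The bound $1/2$ is sharp: if $q>1/2$ and $\delta\le\delta_0(q)$, then $c_p(\infty)>c_p(0)$ whp.*

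**Remark 4.3 (Proof sketch for Theorem 4.2).** We express $c_p(\infty)/c_p(0)$ through the test hinge losses of $\theta_A$ and $\theta_S$. In case (a), their joint law is determined by one scalar equation, and the claim reduces to an inequality in one variable. In case (b), we compute the ratio up to an error exponentially small in $1/\delta$. Appendix D gives the full proof.

### 4.3 Algorithm: Slope-Based Selection

Theorem 4.1 suggests replacing $H$ by its observable counterpart.

**Definition 4.4 (Slope indicator).** With $\bar r(t)=\frac1n\sum_ir_i(t)$, let $\xi(t)=-d\log\bar r(t)/d\log t$.

> **Algorithm 1. Selecting the checkpoint with the slope indicator.**
>
> **Input:** one training run and the subset fraction $q$.
>
> 1. Record the mean residual $\bar r(t)$ during training.
> 2. Return the first time $\hat t$ at which $\xi(\hat t)=q$.

The indicator is unchanged when time is rescaled, so no learning rate needs to be known.

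**Theorem 4.5.** *Let Assumption 3.1 hold with $\delta\le\delta_1(\kappa,q)$, for a certain constant $\delta_1>0$. There is $C=C(\kappa,q)$ such that, for every fixed $t\in[0,\infty]$, whp*
$$c_p(\hat t)\ge(1-C\delta^2)\,c_p(t),\qquad c_p(\infty)\le\Big(1-\tfrac13(1-q)^2\delta\Big)c_p(\hat t).$$

For $q=1/2$ and small $\delta$, the rule stops when the mean probability of the correct training label is about $0.72$.

## 5 Discussion and Conclusion

TRAK is derived from deleting one example at the converged model, while the LDS evaluates it against models that have lost a constant fraction of the data. In our setting, this mismatch is enough to make long training harmful. The best checkpoint depends on the counterfactual being predicted, so the epoch and the subset fraction should be chosen together.

**Limitations.** Our model has no feature learning, which can favor later checkpoints in deep networks. We identify a sufficient cause of the decline reported in [1], but we do not show that it is the only cause in that experiment. The guarantee for Algorithm 1 requires small $\delta$, and we have not tested the rule empirically. We treat gradient flow and Pearson correlation. Attributors whose curvature matrix depends on the residuals need a separate analysis.

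## References

[1] W. Wang, J. Deng, Y. Hu, S. Zhang, X. Jiang, R. Zhang, H. Zhao, J. W. Ma. Taming hyperparameter sensitivity in data attribution: Practical selection without costly retraining. NeurIPS, 2025.

[2] S. M. Park, K. Georgiev, A. Ilyas, G. Leclerc, A. Madry. TRAK: Attributing model behavior at scale. ICML, 2023.

[3] A. Ilyas, S. M. Park, L. Engstrom, G. Leclerc, A. Madry. Datamodels: Understanding predictions with data and data with predictions. ICML, 2022.

[4] G. Pruthi, F. Liu, S. Kale, M. Sundararajan. Estimating training data influence by tracing gradient descent. NeurIPS, 2020.

[5] H. Tong, H. Zou, S. Ghosh, A. Maleki. Understanding what TRAK gets right and wrong: A theory of data attribution. arXiv:2602.01312.

[6] P. Hu, Y. Hu, J. W. Ma, H. Zhao. A unified theory of random projection for influence functions. arXiv:2602.10449.

[7] A. Seth, S. Jain, Y. Tomar. Sketched influence is damped influence plus sketch noise. arXiv:2612.47336.

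[8] H. Cui. Influence diagnostics in high-dimensional M-estimation: Precise asymptotics. arXiv:2607.09250.

[9] V. Feldman, C. Zhang. What neural networks memorize and why. NeurIPS, 2020.

[10] Z. Jiang, C. Zhang, K. Talwar, M. Mozer. Characterizing structural regularities of labeled data in overparameterized models. ICML, 2021.

[11] A. Ali, J. Z. Kolter, R. Tibshirani. A continuous-time view of early stopping for least squares regression. AISTATS, 2019.

[12] P. Patil, J.-H. Du. Generalized equivalences between subsampling and ridge regularization. NeurIPS, 2023.

[13] E. Gardner. The space of interactions in neural network models. J. Phys. A, 1988.

[14] M. Mézard. The space of interactions in neural networks: Gardner's computation with the cavity method. J. Phys. A, 1989.

[15] P. C. Bellec, T. Koriyama. Asymptotics of resampling without replacement in robust and logistic regression. arXiv:2404.02070.

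[16] L. Clarté et al. Analysis of bootstrap and subsampling in high-dimensional regularized regression. arXiv:2402.13622.

[17] D. Soudry et al. The implicit bias of gradient descent on separable data. JMLR, 2018.

[18] Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. ALT, 2021.

[19] J.-S. Pang. A posteriori error bounds for the linearly-constrained variational inequality problem. Math. Oper. Res., 1987.

[20] V. Vapnik, O. Chapelle. Bounds on error expectation for support vector machines. Neural Computation, 2000.

[21] E. Barshan, M.-E. Brunet, G. K. Dziugaite. RelatIF: Identifying explanatory training samples via relative influence. AISTATS, 2020.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## Appendix A. Preliminaries

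### A.1 Conventions

Constants $c,C>0$ may depend on the fixed parameters in Assumption 3.1. We write $b$ for the indicator vector of $A$, pad $\mu^A$ with zeros, and put $|v|_n=\|v\|/\sqrt n$.

The law of $z$ is at most twice the law of $x$, and $zz^\top=xx^\top$. Hence, for $v$ and $W$ independent of $z$:

- $v^\top z$ has sub-Gaussian tails at scale $C\|v\|/\sqrt d$ and density at most $C\sqrt d/\|v\|$.
- $z^\top Wz$ has mean $\operatorname{tr}(\Sigma W)/d$ and standard deviation at most $C\|W\|_F/d$. If $\|W\|\le C$, the Hanson–Wright inequality bounds the probability of a deviation larger than $n^{-1/3}$ by $2e^{-cn^{1/3}}$.

Let $M_{-i}$ be $M$ computed without example $i$. Let $\mathcal E$ be the event that $cI\preceq K\preceq CI$ and that $P$, $M$ and all $M_{-i}$ have norm at most $C$. By the extreme singular value bounds for Gaussian matrices [22], $\mathcal E$ fails with exponentially small probability. For $\lambda=0$, apply these bounds to $M=U(U^\top Z^\top ZU)^{-1}U^\top$, where $U$ is an orthonormal basis of the range of $P$.

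All expectations over the data are restricted to $\mathcal E$. When integrating over $z_i$, we retain only those consequences of $\mathcal E$ that do not involve $z_i$.

We will *average* as follows. Suppose a symmetrically defined quantity $X_{i,A}$ is $o_P(1)$ for one fixed pair $i\in A$ and has bounded fourth moment. Then $\mathbb EX_{i,A}^2\to0$, so exchangeability gives $\frac1n\sum_i\mathbb E_A[X_{i,A}^2\mid i\in A]=o_P(1)$.

### A.2 The Limit of Training

The dual vector $\mu^A$ is the unique solution of
$$\mu\ge0,\qquad s:=K_A\mu-\mathbf 1\ge0,\qquad \mu^\top s=0,$$
where $K_A$ is the principal submatrix on $A$. We denote its slack by $s^A$. The next lemma is a form of the implicit bias results in [17, 18].

**Lemma A.1.** *For a fixed dataset with $K\succ0$, we have $t\,r(t)\to\mu^S$ and $\theta(t)/\log t\to\theta_S$.*

*Proof.* Let $m=Z\theta(t)$. The total loss $\mathcal L$ decreases, so $e^{-m_i}$, $r_i$ and the $i$th loss are comparable up to constants depending on the dataset. Thus $\dot{\mathcal L}=-r^\top Kr\le-c\mathcal L^2$, and $\mathcal L=O(1/t)$.

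It follows that $\nu=te^{-m}$ is bounded and $tr=\nu+O(1/t)$. Use primes for derivatives in $\log t$. Then $(\log\nu)'=\mathbf 1-K\nu+O(1/t)$. The function $W=\sum_i(\nu_i-\mu_i^S\log\nu_i)$ is bounded below, and
$$W'=-\nu^\top s^S-(\nu-\mu^S)^\top K(\nu-\mu^S)+O(1/t).$$
So $\|\nu-\mu^S\|^2$ is integrable and Lipschitz in $\log t$ for $t\ge1$, and it tends to zero. Finally, $\theta'=Z^\top(tr)\to\theta_S$. ∎

### A.3 Stability of the Retrained Models

Put $h_i(A)=z_i^\top\theta_{A\setminus i}$ and $\ell_i(A)=(1-h_i(A))_+$. Part (i) below is a standard error bound [19].

**Lemma A.2.** *On $\mathcal E$, the following hold for every $A$.*

*(i) For every $\tilde\mu\in\mathbb R^A$, $\ \|\tilde\mu-\mu^A\|\le C\|\min(\tilde\mu,K_A\tilde\mu-\mathbf 1)\|$, with the minimum taken entrywise.*

*(ii) $|A|/\lambda_{\max}(K)\le\|\theta_A\|^2=\mathbf 1^\top\mu^A\le|A|/\lambda_{\min}(K)$.*

*(iii) For $i\in A$, $\ z_i^\top\theta_A=h_i+\ell_i$ and $c\ell_i\le\mu_i^A\le\|\mu^A-\mu^{A\setminus i}\|\le C\ell_i$.*

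*Proof.* (i) Let $g$ be the entrywise minimum, which we call the *defect*, and let $v=\tilde\mu-\mu^A$. The vectors $\tilde\mu-g$ and $K_A\tilde\mu-\mathbf 1-g$ are nonnegative and orthogonal, as are $\mu^A$ and $s^A$. Therefore $(v-g)^\top(K_Av-g)\le0$. This gives $c\|v\|^2\le C\|g\|\|v\|$.

(ii) The equality is complementarity. The bounds follow from $\|Z_A\theta_A\|^2\ge|A|$ and $\mathbf 1^\top\mu^A\le\sqrt{|A|}\,\|\mu^A\|$.

(iii) The upper bound is (i) with $\tilde\mu=\mu^{A\setminus i}$. This also settles the case $\ell_i=0$. If $\ell_i>0$, then $\mu^A_i>0$ by uniqueness, so $z_i^\top\theta_A=1$. Let $\Delta=\theta_A-\theta_{A\setminus i}$. Complementarity gives
$$\|\Delta\|^2=(\mu^A-\mu^{A\setminus i})^\top Z\Delta\le\mu_i^A\ell_i.$$
Since $\ell_i=z_i^\top\Delta\le C\|\Delta\|$, the lower bound follows. ∎

For the rest of this appendix, fix $A$ with $|A|\ge cn$. By (ii), $h_i(A)$ has bounded moments and bounded density, and $\max_i\ell_i(A)\le\log n$ whp. By (iii), $\mu_j^A+s_j^A\ge c|1-h_j(A)|$. Hence
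$$D_A(\epsilon):=\#\{j\in A:\mu_j^A+s_j^A\le\epsilon\}\quad\text{satisfies}\quad\mathbb ED_A(\epsilon)\le C\epsilon n.\tag{A.1}$$

Let $T_A=\{j:\mu_j^A>0\}$. Let $Q_A$ project onto the orthogonal complement of $\{z_j:j\in T_A\}$. The next formula is exact when the other support vectors do not change (compare [20]). We show that their changes are negligible.

**Lemma A.3.** *Fix $i\in A$, and let $B=A\setminus i$ and $w=\ell_i(A)/(z_i^\top Q_Bz_i)$. Then*
$$\mu_i^A=w+o_P(1),\qquad\|\theta_A-\theta_B-wQ_Bz_i\|=o_P(1).$$

*Proof.* The denominator of $w$ is a Schur complement of a principal submatrix of $K$, so it is at least $c$. With $T=T_B$, define
$$\tilde\mu_i=w,\qquad\tilde\mu_T=\mu_T^B-wK_T^{-1}Z_Tz_i,$$
and set the other entries to zero. Then $Z^\top\tilde\mu=\theta_B+wQ_Bz_i$, and the defect vanishes at $i$.

For $j\in T$, the slack stays zero and the dual entry is perturbed. For $j\in B\setminus T$, the dual entry stays zero and the slack is perturbed. Each perturbation has the form $w\,v_j^\top z_i$, where $v_j$ is independent of $z_i$ and $\|v_j\|\le C$. So whp all perturbations are at most $\epsilon=n^{-2/5}$ in absolute value.

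The squared norm of the defect is then at most $\epsilon^2D_B(\epsilon)=O_P(n^{-1/5})$. Apply Lemma A.2(i). ∎

### A.4 Concentration

We say that a statistic *concentrates* if it equals a deterministic sequence plus $o_P(1)$. Regard the examples and the columns of $P$ as $O(n)$ independent coordinates.

**Lemma A.4.** *Let $\mathcal G$ hold whp. Suppose $F$ differs by $o(1)$, uniformly, between points of $\mathcal G$ that differ in at most $n^{0.6}$ coordinates. Then $F$ concentrates.*

*Proof.* By the bounded differences inequality [23], the Hamming neighborhood of radius $n^{0.6}$ of any set of probability at least $1/3$ has probability $1-o(1)$. Apply this to $\mathcal G\cap\{F\le\operatorname{med}F\}$ and $\mathcal G\cap\{F\ge\operatorname{med}F\}$. ∎

**Lemma A.5.** *The following statistics concentrate:*

- *the traces of $\Sigma Q_A$, $\Sigma M$, $\Sigma M\Sigma Q_A$ and $\Sigma M\Sigma M$, divided by $d$;*
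- *the inner products among $\mathbf 1,\mu^A,\mu^S$, and among $Z^\top\mathbf 1,\theta_A,\theta_S$, divided by $n$.*

*Proof.* Let $\mathcal G$ be $\mathcal E$ together with the conditions $\max_j\ell_j\le\log n$ and $D(n^{-0.1})\le n^{0.95}$, for both $A$ and $S$. It holds whp by (A.1). Take two points of $\mathcal G$ that differ on a set $J$ of at most $n^{0.6}$ coordinates.

In the problem on $A\setminus J$, which is common to both points, the restriction of either dual vector has defect at most $Cn^{0.3}\log n$. By Lemma A.2(i), the two versions of $\mu^A$ differ by at most $Cn^{0.3}\log n$. The same bound holds for $\theta_A$, for the slacks outside $J$, for the corresponding objects of $S$, and for $Z^\top\mathbf 1$. This handles the inner products.

If $j\notin J$ lies in exactly one of the two support sets, its dual entry and slack together change by at least $\mu_j^A+s_j^A$. So the support sets differ in at most
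$$n^{0.6}+n^{0.95}+Cn^{0.8}\log^2n=o(n)$$
places. Thus $Q_A$ changes by a matrix of rank $o(n)$. The matrix $M$ changes by rank at most $4|J|$. All these matrices have bounded norm, so Lemma A.4 also applies to the traces. ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.2

Let $\chi,\gamma_1,\gamma_2,\gamma_3$ be deterministic approximations of the four normalized traces in Lemma A.5, in order, for a set $B$ of size $a-1$. All four lie in $[c,C]$. For the lower bounds, use $\operatorname{rank}Q_B\ge d-n$, the inequality $M\succeq cPP^\top$, and the independence of $P$ and $Q_B$.

Lemma A.3 gives $\mu_i^A=\ell_i(A)/\chi+o_P(1)$ for $i\in A$. Put $\bar\mu=\mathbb E_A\mu^A$. By averaging,
$$|\bar\mu-q\beta/\chi|_n=o_P(1).\tag{B.1}$$
Lemma A.2(ii) and (iii) give $\mathbf 1^\top\beta\ge cn$ and $\|\beta\|\le C\sqrt n$. In particular, $\|\beta\|\ge c\sqrt n$ and $\mathrm{eff}(0)\ge c$.

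**Step 1: the effect of one example.** Let $\alpha_i=\mathbb E_A[\theta_A\mid i\in A]-\mathbb E_A[\theta_A\mid i\notin A]$. Choose a uniform $(a-1)$-subset $B$ of $S\setminus i$, and then a uniform $j\notin B\cup\{i\}$. We have
$$\alpha_i=\mathbb E_B[\theta_{B\cup i}-\theta_B]-\mathbb E_{B,j}[\theta_{B\cup j}-\theta_B].$$
By Lemma A.2(iii), the norms of both terms have bounded moments.

The Sherman–Morrison formula gives $Mz_i=M_{-i}z_i/(1+z_i^\top M_{-i}z_i)$. The second term of $\alpha_i$ is independent of $z_i$, so its inner product with $\Sigma Mz_i$ is $o_P(1)$. For the first term, Lemmas A.3 and A.5 give, for fixed $B$,
$$\begin{aligned}z_i^\top M\Sigma(\theta_{B\cup i}-\theta_B)&=\frac{\ell_i\;z_i^\top M_{-i}\Sigma Q_Bz_i}{(1+z_i^\top M_{-i}z_i)\,z_i^\top Q_Bz_i}+o_P(1)\\&=g\,\ell_i+o_P(1),\end{aligned}$$
where $g=\gamma_2/((1+\gamma_1)\chi)$. By averaging,
$$\frac1n\sum_i\big(z_i^\top M\Sigma\alpha_i-g\beta_i\big)^2=o_P(1).\tag{B.2}$$
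Similarly, the Hanson–Wright inequality and a union bound give
$$\max_i\big|z_i^\top M\Sigma Mz_i-\gamma_3/(1+\gamma_1)^2\big|=o_P(1).\tag{B.3}$$

**Step 2: no residual dominates.** We claim that $r=r(t)$ satisfies $\|r\|_\infty=o_P(\|r\|)$. For bounded $t$, we have $\|r\|_\infty\le1$ and $|Z\theta(t)|_n\le C$, so $\|r\|\ge c\sqrt n$. For $t=\infty$, Lemma A.2 gives $\|r\|_\infty\le C\log n$ and $\|r\|\ge c\sqrt n$ whp.

**Step 3: the test example.** Write $\tau_i=\tau_t(z',z_i)$, with mean $\bar\tau$, and let $q_n=a/n$. Then
$$\mathrm{Cov}_A\Big(z'^\top\theta_A,\sum_{i\in A}\tau_i\Big)=q_n(1-q_n)\,z'^\top\Big(\sum_ir_i\alpha_iz_i^\top M\Big)z',$$
$$\mathrm{Var}_A\Big(\sum_{i\in A}\tau_i\Big)=\frac{n}{n-1}\,q_n(1-q_n)\big(\|\tau\|^2-n\bar\tau^2\big).$$
The matrix in the first line has Frobenius norm $O_P(\sqrt n\,\|r\|_\infty)$. By Step 2 and (B.2), its quadratic form in $z'$ equals
$$\big(g\,r^\top\beta+o_P(\sqrt n\,\|r\|)\big)/d.$$

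Likewise, $\|\tau\|^2$ is a quadratic form in $z'$ whose matrix has Frobenius norm at most $C\|r\|\|r\|_\infty$. By (B.3),
$$\|\tau\|^2=\frac{\gamma_3\|r\|^2}{(1+\gamma_1)^2d}\,(1+o_P(1)).$$
The term $n\bar\tau^2=(z'^\top MZ^\top r)^2/n=O_P(\|r\|^2/(nd))$ is negligible.

The theorem follows with
$$\Gamma=\frac{\sqrt{q(1-q)}\;\gamma_2\,\|\beta\|}{\chi\sqrt{\gamma_3\,d\,\mathrm{Var}_A(z'^\top\theta_A)}}.$$
The variance here is $O_P(1)$ by Lemma A.2(ii). It is nonzero whp, since the covariance at $t=0$ is nonzero whp. ∎

### B.2 Proof of Proposition 3.3

Let $v_1,\dots,v_n$ be orthonormal and let $\epsilon=1/n$. Take $z_i=v_i$ for $i\le n-2$, and $z_\pm=\pm v_{n-1}+\epsilon v_n$. Let $z'=\sum_{i\le n-2}(-1)^iv_i+v_{n-1}$.

The pair contributes $z_\pm/(1+\epsilon^2)$ to $\theta_A$ if one member is present, and $v_n/\epsilon$ if both are. Hence
$$z'^\top\theta_A=\sum_{i\le n-2}(-1)^ib_i+\frac{b_+-b_-}{1+\epsilon^2}.$$
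Also $\mu_i^S=1$ and $\mu_\pm^S=n^2/2$, and $Z^\top Z$ has eigenvalues $1,\dots,1,2,2\epsilon^2$ in this basis.

The score vector is therefore proportional to $(((-1)^i)_{i\le n-2},w,-w)$. At $t=0$, $w=(1+\lambda)/(2+\lambda)\in[\frac12,1]$. At $t=\infty$, $w\ge n^2/4$. All these coefficient vectors sum to zero, so $c_p$ is the cosine between the score vector and the coefficients of $z'^\top\theta_A$. This cosine is $1-O(1/n)$ in the first case and $O(n^{-1/2})$ in the second. ∎

## Appendix C. Proofs of Theorems 4.1 and 4.5

In this appendix, constants depend only on $\kappa,q,t_{\max}$, vector errors are measured in $|\cdot|_n$, and all bounds hold whp. We may assume that $\delta$ is small, since otherwise Theorem 4.1 follows by enlarging $C$.

**The interaction vector.** Let $N=K-I$ and $e=N\mathbf 1$. Bernstein's inequality and a net argument [22] give $\|N\|\le C\sqrt\delta\le\frac12$. The constant in Lemma A.2(i) is then absolute.

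For fixed $b\in\{0,1\}^n$,
$$(Nb)_i=b_i(\|z_i\|^2-1)+z_i^\top\sum_{j\ne i}b_jz_j.$$
The first term tends to zero in every $L^p$. The second is sub-Gaussian at scale $C\sqrt\delta$. On the event $\|Nb\|_\infty\le\log n$, changing $n^{0.6}$ examples moves $Nb$ by at most $Cn^{0.3}\log n$ in Euclidean norm. So its empirical moments concentrate by Lemma A.4.

Let $\bar z=\mathbb Ez$, so that $\|\bar z\|^2\le\kappa/d$. Up to $o(1)$, we have $\mathbb Ee_i=n\|\bar z\|^2$ and $\mathbb Ee_i^2=\omega^2+n^2\bar z^\top\Sigma\bar z/d$. With squares of vectors taken entrywise, we obtain
$$|(Nb)^2|_n\le C\delta,\qquad \mathbf 1^\top e/n=O(\delta),\qquad |e|_n^2=\omega^2+O(\delta^2).\tag{C.1}$$

**The retrained models.** Take $\tilde\mu=\mathbf 1-N_A\mathbf 1$ on $A$. Its slack is $-N_A^2\mathbf 1$, and its negative part is at most $(Nb)^2$. By Lemma A.2(i),
$$\mu^A=b\odot(\mathbf 1-Nb)+O(\delta).$$
In particular, $r(\infty)=\mathbf 1-e+O(\delta)$.

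This estimate holds whp for each $A$, and on $\mathcal E$ the error is bounded for all $A$. We may therefore average it, which gives $\bar\mu=q(\mathbf 1-qe)+O(\delta)$. By (B.1), $\beta$ is a positive multiple of $\mathbf 1-qe+O(\delta)$.

**The checkpoints.** The margins $m=Z\theta(t)$ solve $\dot m=K\rho(m)$. Write $\rho$ and $\rho'$ for the values at $u(t)$, and put $\tilde m=u\mathbf 1+t\rho\,e$. Taylor's theorem and (C.1) give
$$K\rho(\tilde m)=\rho\mathbf 1+(\rho+t\rho\rho')e+O(\delta)=\dot{\tilde m}+O(\delta).$$
By Grönwall's inequality, $m=\tilde m+O(\delta)$ on $[0,t_{\max}]$. Since $H=-t\rho'$,
$$r(t)=\rho\,\big(\mathbf 1-H(t)e+O(\delta)\big).$$

By (C.1), $e$ is within $O(\delta)$ of a vector orthogonal to $\mathbf 1$ with $|\cdot|_n$-norm $\omega$. The angle between $r(t)$ and $\beta$ is thus
$$|\arctan(H\omega)-\arctan(q\omega)|+O(\delta)=\omega|H-q|+O(\delta).$$
The same computation applies at $t=\infty$ with $H=1$. This proves Theorem 4.1. ∎

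**The selection rule.** Choose $t_{\max}$ with $H(t_{\max})>q$. Differentiation gives
$$\xi(t)=-t\,\rho'(m)^\top Kr\,/\,\mathbf 1^\top r.$$
Each of $\rho'(m)$, $Kr$ and $r$ equals its scalar value ($\rho'$, $\rho$ and $\rho$, respectively) times $\mathbf 1$, plus a bounded multiple of $e$, plus $O(\delta)$. By (C.1), $\xi=H+O(\delta)$ uniformly on $[0,t_{\max}]$.

For small $\delta$, it follows that $\hat t\le t_{\max}$ and $H(\hat t)=q+O(\delta)$. Theorem 4.1 now yields
$$\mathrm{eff}(\hat t)\ge1-C\delta^2,\qquad\mathrm{eff}(\infty)=1-\tfrac12(1-q)^2\omega^2+O(\delta^{3/2}).$$
Since $\mathrm{eff}\le1$ and $\omega^2\ge\delta$, Theorem 3.2 gives Theorem 4.5. ∎

## Appendix D. Proof of Theorem 4.2

Theorems 3.2 and 4.1 give the sharpness claim. They also give the existence of $t_1$ in case (b), by taking $H(t_1)=q$. We prove the remaining statements.

### D.1 Reduction to Test Losses

Fix $A$ of size $a$. For a fresh example $z'$, put $h_A=z'^\top\theta_A$ and $\ell_A=(1-h_A)_+$, and define $h_S,\ell_S$ likewise. Let $\langle\cdot\rangle$ denote expectation over the data and $z'$. We write $\simeq$ for equality up to $o_P(1)$.

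Deleting one example moves $\theta_A$ and $\theta_S$ by $O_P(1)$, so it moves $h_A$ and $h_S$ by $o_P(1)$. Hence, for any $i$, the triple $(z_i,h_i(A),h_i(S))$ has the law of $(z',h_A+o_P(1),h_S+o_P(1))$.

Let $\chi_A=\chi$, and let $\chi_S$ be its analogue for $S$. By Lemmas A.2 and A.3,
$$\mu_i^A\simeq b_i\ell_i(A)/\chi_A,\qquad\mu_i^S\simeq\ell_i(S)/\chi_S,\qquad z_i^\top\theta_A=h_i(A)+b_i\ell_i(A).$$
The normalized inner products in Lemma A.5 are bounded and concentrate, so we may compute them by taking expectations:
$$\frac{\mathbf 1^\top\mu^A}n\simeq\frac{q\langle\ell_A\rangle}{\chi_A},\qquad\frac{\mu^{S\top}\mu^A}n\simeq\frac{q\langle\ell_A\ell_S\rangle}{\chi_A\chi_S},\qquad\frac{\|\mu^S\|^2}n\simeq\frac{\langle\ell_S^2\rangle}{\chi_S^2}.$$
Averaging over $A$ and using (B.1),
$$\frac{\mathrm{eff}(\infty)}{\mathrm{eff}(0)}\simeq\mathcal R:=\frac{\langle\ell_A\ell_S\rangle}{\langle\ell_A\rangle\sqrt{\langle\ell_S^2\rangle}}.\tag{D.1}$$

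Now use $\Sigma=I$. Since $\operatorname{tr}Q_A=d-|T_A|$,
$$\chi_A\simeq1-q\delta\Pr(h_A<1),\qquad\chi_S\simeq1-\delta\Pr(h_S<1).$$
Taking expectations in $\theta_S^\top\theta_A=\sum_i\mu_i^S\,z_i^\top\theta_A$ gives
$$\chi_S\langle h_Ah_S\rangle\simeq\delta\,\langle\ell_S(h_A+q\ell_A)\rangle.\tag{D.2}$$
This identity also holds for the pair $(S,S)$ with $q$ replaced by $1$, and for the pair $(A,A)$ with $(\delta,q)$ replaced by $(q\delta,1)$.

### D.2 Case (a): Independent Labels

Let $G$ be standard normal, with density $\phi$ and distribution function $\Phi$. Put $I_k(\zeta)=\mathbb E(\zeta-G)_+^k$. Then $I_1=\zeta\Phi+\phi$ and $I_2=\zeta I_1+\Phi$. Both are log-concave, being convolutions of log-concave functions.

**The limiting ratio.** Here $z'$ is Gaussian. By Lemma A.5, $(h_A,h_S)$ is asymptotically a centered Gaussian pair. Integration by parts gives $\langle\ell_Sh_A\rangle\simeq-\langle h_Ah_S\rangle\Pr(h_S<1)$. So (D.2) and its two variants become
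$$\langle h_Ah_S\rangle\simeq q\delta\langle\ell_A\ell_S\rangle,\qquad\langle h_S^2\rangle\simeq\delta\langle\ell_S^2\rangle,\qquad\langle h_A^2\rangle\simeq q\delta\langle\ell_A^2\rangle.$$

Along any convergent subsequence, let $1/\zeta$ and $1/\zeta'$ be the limiting standard deviations of $h_S$ and $h_A$, and let $\varrho$ be their limiting correlation. Put $F(s)=\mathbb E(\zeta-G_1)_+(\zeta'-G_2)_+$, for standard normals with correlation $s$. Then
$$\delta I_2(\zeta)=1,\qquad q\delta I_2(\zeta')=1,\qquad\varrho=q\delta F(\varrho).\tag{D.3}$$
Gaussian interpolation gives $F'(s)=\Pr(G_1<\zeta,G_2<\zeta')\le\Phi(\zeta)$. Thus (D.3) has a unique solution. By Cauchy–Schwarz, $0<\varrho\le\sqrt q$.

Let $p$ be the average of $F'$ on $[0,\varrho]$, and let $U=I_1(\zeta)/\sqrt{I_2(\zeta)}$. From $F(\varrho)=I_1(\zeta)I_1(\zeta')+\varrho p$ and (D.3),
$$\mathcal R\to\frac{U}{1-q\delta p}.$$
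We must show that $U<1-q\delta p$. Put $J(\zeta)=I_1(\zeta)I_1(-\zeta)$. Since $I_1(-\zeta)=I_1(\zeta)-\zeta$,
$$1-U^2=\delta(\Phi-J),\tag{D.4}$$
where functions without an argument are evaluated at $\zeta$.

**The range $\zeta\ge1$.** We have $qp\le\Phi/2$. By (D.4), the inequality $U<1-\delta\Phi/2$ is equivalent to $4I_2J<\Phi^2$. At $\zeta=1$, the left side is below $0.695$ and the right side is above $0.707$.

The left side is log-concave. Its logarithmic derivative at $1$ is
$$\frac{2I_1(1)}{I_2(1)}+\frac{\Phi(1)}{I_1(1)}-\frac{\Phi(-1)}{I_1(-1)}<1.1258+0.7767-1.9042<0.$$
So the left side decreases on $[1,\infty)$, while the right side increases. This proves the inequality in this range.

**The range $\zeta<1$.** Since $I_2(0.47)<1<1/\delta$, we have $\zeta>0.47$. The function $F''(s)$ is the bivariate normal density at $(\zeta,\zeta')$, so it is at most $\phi(\zeta')/\sqrt{2\pi(1-s^2)}$. As $\varrho\le1/\sqrt2$, the average of $\arcsin$ on $[0,\varrho]$ is at most $\pi/8$. Therefore
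$$p\le\Phi(\zeta)\Phi(\zeta')+\frac{\pi}{8\sqrt{2\pi}}\phi(\zeta')\le\Phi(\zeta)\Psi(\zeta'),\qquad\Psi:=\Phi+\phi/4.$$

Log-concavity gives $2I_1/I_2\ge\Phi/I_1\ge\phi/\Phi$. Hence $\Phi/I_2$, and also $\Psi/I_2$, decreases on $(0,\infty)$. Define $\zeta_*$ by $I_2(\zeta_*)=2I_2(\zeta)$. Since $q=I_2(\zeta)/I_2(\zeta')\le1/2$, we get $2q\Psi(\zeta')\le\Psi(\zeta_*)$. By (D.4), it now suffices to prove
$$L(\zeta):=\Psi(\zeta_*)(1+U)\ <\ V(\zeta):=2(1-J/\Phi).$$

Both sides increase on $[0.47,1]$. Indeed, $\Psi$ increases on $[0,4]$, and $U$ increases because $I_1^2\le\Phi I_2$. The function $J$ is even and log-concave, so it decreases on $(0,\infty)$. The following endpoint evaluations complete the proof of the inequality.

| Interval | $\zeta_*$ at most | $L$ at right end, at most | $V$ at left end, at least |
|---|---|---|---|
| $[0.47,0.58]$ | 1.17 | 1.582 | 1.587 |
| $[0.58,0.68]$ | 1.30 | 1.630 | 1.634 |
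| $[0.68,0.77]$ | 1.41 | 1.667 | 1.674 |
| $[0.77,0.88]$ | 1.55 | 1.707 | 1.708 |
| $[0.88,1.00]$ | 1.70 | 1.744 | 1.746 |

**The initial rise.** The entries of $K\mathbf 1$ have bounded empirical fourth moment whp, by the argument for (C.1). So $2r(t)=\mathbf 1-\frac t4K\mathbf 1+O(t^2)$ in $|\cdot|_n$. By (B.1),
$$\frac{\mathrm{eff}(t)}{\mathrm{eff}(0)}\simeq1+\frac t4\Big(\frac{\mathbf 1^\top K\mathbf 1}n-\frac{\mathbf 1^\top K\bar\mu}{\mathbf 1^\top\bar\mu}\Big)+O(t^2).$$
Here $\mathbf 1^\top K\mathbf 1/n\simeq1$ and $\mathbf 1^\top K\bar\mu/n\simeq\langle h_A+q\ell_A\rangle=q\langle\ell_A\rangle$. The bracket is thus asymptotic to $1-\chi_A$, whose limit is $q\delta\Phi(\zeta')>0$. A small fixed $t_1$ therefore improves on $t=0$ by a constant factor. Theorem 3.2 gives case (a).

### D.3 Case (b): Arbitrary Labels

For small $\delta$ we may include $K\succeq I/2$ in $\mathcal E$. Then $\|\theta_A\|^2,\|\theta_S\|^2\le2n$, so $h_A$ and $h_S$ are sub-Gaussian at scale $C\sqrt\delta$. Write $\approx$ for equality up to $O(e^{-c/\delta})+o(1)$. In first and second moments we may replace $\ell$ by $1-h$ at this accuracy. Also $\chi_A\approx1-q\delta$ and $\chi_S\approx1-\delta$.

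Let $\eta=d\|\bar z\|^2\in[0,1]$. Taking expectations in $\bar z^\top\theta_A=\sum_i\mu_i^A\bar z^\top z_i$ gives
$$(1-q\delta)\langle h_A\rangle\approx q\delta\,\big\langle(1-h_A)\,d\,\bar z^\top z'\big\rangle\approx q\delta\big(\eta-\langle h_A\rangle\big).$$
So $\langle h_A\rangle\approx q\delta\eta$, and likewise $\langle h_S\rangle\approx\delta\eta$. Hence $\langle h_Ah_S\rangle\approx\langle\ell_A\ell_S\rangle-1+(1+q)\delta\eta$. Substituting into (D.2) and solving,
$$(1-q\delta)\langle\ell_A\ell_S\rangle\approx1-\eta+\eta(1-\delta)(1-q\delta).$$
The same computation with $q=1$ gives $(1-\delta)\langle\ell_S^2\rangle\approx1-\eta+\eta(1-\delta)^2$.

Insert these values into (D.1), and apply Cauchy–Schwarz with weights $(1-\eta,\eta)$. Up to the same error,
$$\mathcal R^2\le\frac{1-\delta}{(1-q\delta)^2}\cdot\frac{1-\eta+\eta(1-q\delta)^2}{(1-q\delta\eta)^2}=\frac{1-\delta}{(1-q\delta)^2}\Big(1+\frac{\eta(1-\eta)q^2\delta^2}{(1-q\delta\eta)^2}\Big).$$

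Put $w=\delta^2/(2-\delta)^2$. Since $q\le1/2$, the first factor is at most $1-w$ and the second is at most $1+w/4$. Thus
$$\mathcal R^2\le1-\tfrac3{16}\delta^2+O(e^{-c/\delta})+o(1).$$
For sufficiently small fixed $\delta$, this is bounded away from $1$ from below. Theorem 3.2 gives case (b). ∎
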